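\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Weak Ameso Optimization: a Sharp Bound on\\ Recursive Search in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how far the Ameso Recursive Procedure of Chen, Kanavetas and Katehakis can be improved using only the fact on which it rests: minimizing out all variables but one leaves a one-dimensional Ameso($C$) function. We assume this fact for every sub-box and every variable. Let $C=0$, let the domain be $\{0,\dots,N\}^n$, and let $N\to\infty$ with $n$ fixed. If a probe returns the values at a point and at its neighbors, then $(1+o(1))(\log_2N)^n/n!$ probes suffice for deterministic minimization and are necessary even with randomization. Thus nested bisection can be improved by the factor $n!$ and by no more. For $n\ge2$, the optimal number of one-dimensional problems, each returning a probe at its minimizer, is $(1+o(1))(\log_2N)^{n-1}/(n-1)!$. For single evaluations our bounds differ asymptotically by a factor below $1.45$. Finally, for $C>0$ we show that $nC$ is the threshold for the additive error attainable with polylogarithmically many evaluations.

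\medskip\noindent{\it Keywords:} Discrete Optimization, Query Complexity, Unimodal Search
\end{abstract}

\section{Introduction}

In this paper we study the limits of the decomposition method for Ameso optimization. Chen, Kanavetas and Katehakis \cite{CKK} relax discrete midpoint convexity by an additive constant $C$ and show that the relaxed inequality survives partial minimization. Their Ameso Recursive Procedure ({\bf ARP}) nests $n$ one-dimensional searches. It moves in unit steps, so on a cube of side $N$ it may solve on the order of $N^{n-1}$ one-dimensional problems.

The analysis of the {\bf ARP} needs only that the one-dimensional conditional functions are Ameso($C$). When this holds for every sub-box and every variable, we speak of a \emph{weak} Ameso($C$) pair. For $C=0$ the unit steps can be replaced by bisection, which uses about $(\log_2N)^n$ probes; a probe reveals the function on the unit neighborhood of a point. We prove that, for fixed $n$, the optimal number of probes for weak Ameso(0) pairs is
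\[
(1+o(1))\,\frac{(\log_2N)^n}{n!}.
\]
The same formula holds for boxes with sides between $N$ and $N^{O(1)}$, so only the shortest side matters. The lower bound concerns weak pairs. Genuine Ameso(0) pairs can be minimized with $O(5^nn\log N)$ evaluations by proximity and scaling \cite{MMTT}, and our result measures what is lost by keeping only their conditional functions.

Optimal search in one dimension goes back to Kiefer \cite{K}, and its nesting to Krolak and Cooper \cite{KC}. The closest earlier work is that of Demaine and Langerman \cite{DL} on two-dimensional arrays. For totally unimodal arrays they obtain nearly tight bounds of order $\log^2N$, in which the squared logarithm already involves only the shorter side. Our bounds for $C=0$ also hold for totally unimodal functions, in the sense of Definition~\ref{d:tu}. We know of no earlier determination of the leading constant, even for $n=2$.

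Related methods have been developed for Tarski fixed points. Hiding each comparison of one search behind another search is the idea of the herringbone functions of \cite{EPRY}; see also \cite{P}. It is iterated in \cite{CGLRY}, and in \cite{LW}, where each further logarithm multiplies the dimension. The idea of leaving an inner problem unfinished appears in \cite{FPS}. We use both ideas. To obtain matching constants, our algorithm solves essentially one subproblem per halving, always one that contains the shrinking side. Our hard functions are random at all scales at once.

Section 2 introduces weak Ameso pairs and gives the algorithm, first in two dimensions and then in general. Section 3 proves the lower bound. Section 4 treats $C>0$, and Section 5 lists the results and what remains open.

\section{The Weak Ameso($C$) Optimization Problem}

{\bf Notation.} We write $[a,b]$ for the integer interval $\{a,\dots,b\}$. Its length is $b-a$, its midpoint is $d=\lfloor(a+b)/2\rfloor$, and its halves are $[a,d]$ and $[d,b]$. If the length is at most $2^k$ for an integer $k\ge1$, each half has length at most $2^{k-1}$. A \emph{box} is a product of such intervals, which may be single points.

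The domain is a box $D\subset\mathbb Z^n$ whose shortest and longest sides have lengths $N\ge2$ and $N'$. We put
\[
\lambda=\log N,\qquad L=\log N'.
\]
Logarithms are to base 2, and $\|\cdot\|$ is the maximum norm. Implied constants may depend on $n$.

\begin{definition}[\cite{CKK}]
$(D,f)$ is an {\bf Ameso($C$) pair} if for all $x,y\in D$
\[
f(x)+f(y)+C\ \ge\ f\big(\lceil\tfrac{x+y}2\rceil\big)+f\big(\lfloor\tfrac{x+y}2\rfloor\big).
\]
\end{definition}

For $n=1$ and $C=0$ this says that $f$ is a convex sequence.

\begin{definition}
A {\bf layer} of a box $Q\subseteq D$ is a nonempty set $\{x\in Q:x_i=t\}$. The {\bf conditional function} $f^*_{Q,i}(t)$ is the minimum of $f$ on this layer. We call $(D,f)$ a {\bf weak Ameso($C$) pair} if $f^*_{Q,i}$ is Ameso($C$) for every box $Q\subseteq D$ and every $i$.
\end{definition}

\begin{definition}
Let $U(x)=\{y\in D:\|y-x\|\le1\}$. An {\bf evaluation} at $x$ returns $f(x)$. A {\bf probe} at $x$ returns the values of $f$ on $U(x)$. A {\bf line search} on an axis-parallel segment of $D$ returns a minimizer $x$ on the segment and the values of $f$ on $U(x)$.
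\end{definition}

A probe is the discrete counterpart of a first-order query, and a line search solves one one-dimensional problem. We count only these queries. The first assertion below is contained in \cite[Property 7]{CKK}.

\begin{property}\label{p:closed}
Every Ameso($C$) pair is a weak Ameso($C$) pair. A weak Ameso($C$) pair remains one when it is restricted to a sub-box, and when some variables are minimized out.
\end{property}
\begin{proof}
Let $x,y$ minimize $f$ on the layers $s,t$ of $Q$. Their rounded midpoints lie in the layers $\lceil\frac{s+t}2\rceil$ and $\lfloor\frac{s+t}2\rfloor$ of $Q$, which gives the first assertion. After either operation, every conditional function of the new pair is a conditional function of the old one.
\end{proof}

{\bf Example 1:} Let $f(x)=(x_1+x_2)^2$ on $[-5,5]^2$. Each conditional function is the squared distance to an interval, so this is a weak Ameso(0) pair. The points $(0,0)$ and $(1,-1)$ show that it is not an Ameso(0) pair.

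\subsection{Relation Between Weak Ameso Pairs and Unimodality}

\begin{definition}\label{d:tu}
A point $x$ of a box $Q$ is a {\bf local minimum} of $f$ in $Q$ if no point $x\pm e_i\in Q$ has a smaller value. The function $f$ is {\bf totally unimodal} if it has exactly one local minimum in every box $Q\subseteq D$.
\end{definition}

\begin{property}\label{p:exp}
If $r:D\to\mathbb Z$ is totally unimodal, then $(D,2^r)$ is a weak Ameso(0) pair.
\end{property}
\begin{proof}
Let $g=r^*_{Q,i}$ and consider three consecutive layers $t-1,t,t+1$. If $g(t-1)\le g(t)$ and $g(t+1)\le g(t)$, the minimizers of the two outer layers are both local minima in the box formed by the three layers. This is impossible. Hence one of $g(t\pm1)$ is at least $g(t)+1$, and $2^{g(t-1)}+2^{g(t+1)}\ge2\cdot2^{g(t)}$.
\end{proof}

Values can be replaced by their ranks. Therefore an algorithm for weak Ameso(0) pairs that only compares values also minimizes every totally unimodal function. Our algorithm is of this kind. It rests on the next lemma, whose first part is familiar for integrally convex functions, cf.\ \cite[Theorem 2.3]{MMTT}.

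\begin{lemma}\label{l:side}
Let $(Q,f)$ be a weak Ameso(0) pair, and let $y$ minimize $f$ on the layer $x_i=d$.
\begin{itemize}
\item[(i)] If $y$ minimizes $f$ on $Q\cap U(y)$, then it minimizes $f$ on $Q$.
\item[(ii)] If $y'\in Q\cap U(y)$ and $f(y')<f(y)$, then $y'_i\ne d$, and every minimizer on $Q$ lies strictly on the same side of the layer as $y'$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Enlarge $Q\cap U(y)$ to $Q$ one layer at a time. Suppose that $y$ is optimal in the current box $P$, and that $P'$ is obtained by raising the upper bound on $x_k$. The $k$th side of $P$ already contains $y_k+1$, so $g=f^*_{P',k}$ satisfies $g(y_k+1)\ge g(y_k)=f(y)$. By convexity $g$ is nondecreasing from $y_k$ on, and $y$ is optimal in $P'$. Lowering a lower bound is symmetric.

(ii) We have $y'_i=d\pm1$ and $f^*_{Q,i}(y'_i)<f^*_{Q,i}(d)$. The claim follows from convexity.
\end{proof}

We call an application of Lemma~\ref{l:side} a \emph{side test}. Solving the layers $x_i=a$ and $x_i=b$ and making two side tests decides whether $Q$ has a minimizer with $a\le x_i\le b$.

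\emph{Nested bisection} halves one side repeatedly, each time solving the middle layer recursively and making a side test. At the end it solves the at most two remaining layers. In one dimension it takes $L+O(1)$ probes. In dimension $m\ge1$ it therefore takes at most $L^m+O(L^{m-1})$ probes, or $O(L^m)$ evaluations, or $O(L^{m-1})$ line searches.

\subsection{Properties of the two-dimensional Weak Ameso(0) Pair}

In this section $(I\times J,G)$ is a weak Ameso(0) pair with variables $(u,t)$. A \emph{row} has $t$ fixed and a \emph{column} has $u$ fixed. Nested bisection halves $J$ by solving a row, and rows do not become cheaper as $J$ shrinks. Columns do. The next lemma halves $J$ with one column, at the risk of missing a strip.

\begin{lemma}\label{l:guess}
Let $d$ be the midpoint of $J$, and let $[a,a']\subseteq I$ be a known interval containing a minimizer of the row $I\times\{d\}$. By solving the column $\{a\}\times J$ and making $O(1)$ evaluations, one can find a half $J'$ of $J$ such that $I\times J'$ or $[a,a']\times J$ contains a minimizer of $G$ on $I\times J$.
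\end{lemma}
\begin{proof}
Solve the column and make a side test. If it shows that there is a minimizer with $u\le a$, let $R$ be the part of $I\times J$ with $u\le a$, and let $y=(a,d)$. Otherwise all minimizers have $u>a$. Then let $R$ be the part with $u\ge a'$, and let $y=(a',d)$. In both cases $R$ or $[a,a']\times J$ contains a minimizer.

The row $d$ is convex, so it is nonincreasing up to $a$ and nondecreasing from $a'$ on. Hence $y$ minimizes the row $d$ of $R$. A side test at $y$ within $R$ gives a half $J'$ such that some minimizer on $R$ has $t\in J'$.
\end{proof}

The procedure below ignores the strips for several rounds and then checks the result. If the check fails, one of the strips contains a minimizer, and $I$ shrinks by a large factor.

\begin{center}\small
\fbox{\begin{tabular}{lp{0.76\textwidth}}
\multicolumn{2}{c}{\textbf{Deferred Checking Procedure (DCP)}}\\[2pt]
\textbf{Input}:& A weak Ameso(0) pair $(I\times J,G)$ and integers $0\le\ell\le L$, $L\ge1$, such that $I$ and $J$ have lengths at most $2^L$ and $2^\ell$.\\
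\textbf{Step 1}:& Set $p=\lceil L^{1/3}\rceil$, $\alpha=L$, $\beta=\ell$.\\
\textbf{Step 2}:& If $\beta<p$, finish by bisection of $J$, solving rows. Otherwise, if $\alpha<p^2$, finish by bisection of $I$, solving columns.\\
\textbf{Step 3}:& Set $J_0=J$. For $k=0,\dots,p-1$: make $p^2$ bisection steps on the middle row of $I\times J_k$, obtaining an interval $I_k$ of length at most $2^{\alpha-p^2}$ that contains a minimizer of this row; apply Lemma~\ref{l:guess} to $I\times J_k$ and $I_k$, obtaining a half $J_{k+1}$.\\
\textbf{Step 4}:& Solve two rows to decide whether $I\times J_p$ contains a minimizer on $I\times J$. If so, set $J=J_p$, $\beta=\beta-p$, and go to \textbf{Step 2}.\\
\textbf{Step 5}:& Solve two columns of $I\times J$ for each $k$, and so find a strip $I_k\times J$ that contains a minimizer. Set $I=I_k$, $\alpha=\alpha-p^2$, and go to \textbf{Step 2}.\\
\textbf{Output}:& The minimizer found in Step 2.
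\end{tabular}}
\end{center}

\begin{lemma}\label{l:dcp}
The {\bf DCP} finds a minimizer of $G$. Its work consists of at most
\begin{itemize}
\item[-] one column of length at most $2^k$ for each $k=1,\dots,\ell$,
\item[-] $O(L^{2/3})$ further columns, and
\item[-] $O(L^{5/3})$ evaluations of $G$.
\end{itemize}
\end{lemma}
\begin{proof}
At each visit to Step 2, the box $I\times J$ contains a minimizer and its sides have lengths at most $2^\alpha$ and $2^\beta$. Indeed, by Lemma~\ref{l:guess} and induction on $k$, after Step 3 a minimizer lies in $I\times J_p$ or in one of the strips $I_k\times J$. Thus Step 5 succeeds whenever it is reached.

At most $L/p$ passes end in Step 4. Such a pass solves columns of lengths at most $2^\beta,\dots,2^{\beta-p+1}$ and then lowers $\beta$ by $p$. So each exponent occurs at most once. At most $L/p^2$ passes end in Step 5, and each solves at most $3p$ columns. Together with the $O(p^2)$ columns of Step 2, this gives $O(L^{2/3})$ further columns.

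A row is solved by bisection with $O(L)$ evaluations. Apart from its columns, a pass therefore uses $O(p^3+L)=O(L)$ evaluations, and Step 2 uses $O(pL)$. The total is $O(L^2/p+pL)=O(L^{5/3})$.
\end{proof}

\subsection{Properties of the multi-dimensional Weak Ameso(0) Pair}

We now apply the {\bf DCP} recursively, with the same variable in the role of $t$ at every depth. Let
\[
\kappa=1/\log\tfrac{1+\sqrt5}2=1.440\ldots
\]
Fibonacci search \cite{K} minimizes a convex sequence of $m$ terms by comparisons, with $\kappa\log m+O(1)$ evaluations.

\begin{theorem}\label{t:upper}
For fixed $n$, a weak Ameso(0) pair can be minimized deterministically, using only comparisons of values, within any one of the following bounds:
\begin{itemize}
\item[(a)] $\lambda^n/n!+O(L^{n-1/3})$ probes;
\item[(b)] $\kappa\lambda^n/n!+O(L^{n-1/3})$ evaluations;
\item[(c)] $\lambda^{n-1}/(n-1)!+O(L^{n-4/3})$ line searches, if $n\ge2$.
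\end{itemize}
\end{theorem}
\begin{proof}
Round $\lambda$ and $L$ up to integers, which affects only the error terms, and put the shortest side last. For $\ell\le L$, let $P_m(\ell)$ be the worst-case cost of an $m$-dimensional problem with all sides at most $2^L$ and last side at most $2^\ell$.

For $m\ge2$ put
\[
G(u,t)=\min_{x_2,\dots,x_{m-1}}f(u,x_2,\dots,x_{m-1},t).
\]
By Property~\ref{p:closed}, the {\bf DCP} applies to $G$. An evaluation of $G$ is an $(m-2)$-dimensional problem. A column of length at most $2^k$ is an $(m-1)$-dimensional problem whose last side is at most $2^k$. We solve the first group of columns in Lemma~\ref{l:dcp} recursively and everything else by nested bisection. For probes or evaluations this gives
\[
P_m(\ell)\le\sum_{k=1}^{\ell}P_{m-1}(k)+O(L^{2/3}L^{m-1})+O(L^{5/3}L^{m-2}).
\]
We have $P_1(\ell)\le\ell+O(1)$ for probes and $P_1(\ell)\le\kappa\ell+O(1)$ for evaluations. Since $\sum_{k\le\ell}k^{m-1}\le\ell^m/m+\ell^{m-1}$, induction gives (a) and (b).

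For line searches, bisection of the last side gives $P_2(\ell)\le\ell+2$, because each line search includes its side test. For $m\ge3$ the same recursion holds with both error terms divided by $L$. This gives (c).
\end{proof}

\section{A Lower Bound for Weak Ameso(0) Optimization}

In this section we show that the constants in (a) and (c) are optimal. The hard function has a valley along a random hypersurface, a deeper valley of codimension two inside it, and so on down to a point. To learn on which side of one valley it stands, an algorithm must first reach the preceding valley. Throughout, $N$ is large in terms of $n$.

\subsection{Construction of the Pairs}

Let $v_k=(1^{k-1},2^{k-1},\dots,n^{k-1})$ for $k=1,\dots,n$. The next lemma is a perturbed form of the classical zero-counting argument for Chebyshev systems, cf.\ \cite{KS}.

\begin{lemma}\label{l:cheb}
There is $\varepsilon=\varepsilon(n)>0$ with the following properties. Let $1\le k\le n$, and let $a_j,b_j\in\mathbb R^n$ be within $\varepsilon$ of $v_j$ for $j\le k$.
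\begin{itemize}
\item[(i)] Every $k\times k$ minor of the matrix with rows $a_1,\dots,a_k$ is nonzero. Thus $c=\sum_{j\le k}\mu_ja_j$ has at most $k-1$ zero entries when $\mu\ne0$.
\item[(ii)] Let $c$ be as in (i), with $\mu\ne0$, and let $\sigma=\pm1$ satisfy $\sigma\mu_k\ge0$. Suppose that $d\ne0$, that $c_id_i\ge0$ for all $i$, and that $b_j\cdot d=0$ for $j<k$. Then $\sigma\,b_k\cdot d>0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\varepsilon=0$ the minors are Vandermonde determinants, so (i) follows by continuity.

Suppose that (ii) fails for a sequence $\varepsilon\to0$. Normalize $\mu$ and $d$ to unit length, and pass to a convergent subsequence with $k$ and $\sigma$ fixed. In the limit, $c=\sum\mu_jv_j$, all $c_id_i\ge0$, $v_j\cdot d=0$ for $j<k$, and $\sigma v_k\cdot d\le0$. Hence $c\cdot d=\mu_k\,v_k\cdot d\le0$, which forces $c_id_i=0$ for all $i$. By (i), $d$ has at most $k-1$ nonzero entries. It is orthogonal to $v_1,\dots,v_{k-1}$, so $d=0$, a contradiction.
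\end{proof}

Translate $D$ so that it contains all integer points of norm at most $N/3$. Put
\[
M=\lfloor\sqrt\lambda\rfloor,\qquad K=N^{1/M},\qquad T=\lceil\lambda^n\rceil,\qquad s_i=K^i\quad(0\le i\le M).
\]
Since $K\ge2^{\sqrt\lambda}$, it exceeds any fixed power of $T$. Fix a smooth function $\chi$ on $\mathbb R^n$ with $\chi(y)=1$ for $\|y\|\le1/2$ and $\chi(y)=0$ for $\|y\|\ge1$. For $k=1,\dots,n$ define
\[
h_k(y)=\sum_{i=1}^M\sum_z\xi_{k,i,z}\,\chi(y/s_i-z),\qquad g_k(y)=v_k\cdot y-h_k(y).
\]
Here $z$ runs over the integer vectors for which $s_iz$ is within $2s_i$ of $D$. The coefficients $\xi_{k,i,z}$ are independent, and uniform on $\{1,\dots,\lfloor s_i/T\rfloor\}$. There are finitely many outcomes.

For every outcome, $|h_k|=O(N/T)$ and $\|\nabla h_k\|=O(M/T)=o(1)$ everywhere. So $\nabla g_k$ is always within $\varepsilon$ of $v_k$, and the $g_k$ have a Lipschitz constant $\Lambda$ depending only on $n$. Let
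\[
\Sigma_0=\mathbb R^n,\qquad \Sigma_k=\{y:g_1(y)=\dots=g_k(y)=0\}.
\]
If $V$ is the matrix with rows $v_k$, then $y\mapsto V^{-1}(h_1(y),\dots,h_n(y))$ is a contraction. Hence $\Sigma_n$ is a single point $y^*$, and $\|y^*\|=o(N)$.

For $y\ne y^*$, the \emph{level} of $y$ is the first $k$ with $g_k(y)\ne0$, and the \emph{sign} $\sigma$ of $y$ is the sign of $g_k(y)$. Define
\[
F(y)=(n+1-k,\ \sigma\,v_k\cdot y),\qquad F(y^*)=(0,0),
\]
and order these pairs lexicographically. Note that $F$ depends on the $g_k$ only through their signs.

\begin{lemma}\label{l:cont}
Let $\Pi\subset\mathbb R^n$ be a product of compact intervals of positive length. Then $F$ attains its minimum on $\Pi$, and any local minimizer of $F$ on $\Pi$ is the unique global minimizer.
\end{lemma}
\begin{proof}
If $y^*\in\Pi$, it is the unique global minimizer. Otherwise take the largest $k$ for which $\Sigma_{k-1}$ meets $\Pi$. On the compact set $\Sigma_{k-1}\cap\Pi$ the function $g_k$ does not vanish, so the second component of $F$ is continuous there. Hence the minimum is attained.

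Now let $y\ne y^*$ be a local minimizer, with level $k$ and sign $\sigma$. Since $g_k$ keeps its sign near $y$, the point $y$ locally minimizes $\sigma v_k\cdot y$ on $\Sigma_{k-1}\cap\Pi$. We use the Fritz John conditions \cite{MF}. They give multipliers, not all zero, for which a nonnegative multiple of the objective gradient plus a combination of the equality gradients equals a nonnegative combination of the inward normals of the active inequalities. These normals are linearly independent here. Therefore there is $\mu\ne0$ with $\sigma\mu_k\ge0$ such that
\begin{equation}\label{e:fj}
c=\sum_{j<k}\mu_j\nabla g_j(y)+\mu_kv_k
\quad\text{satisfies}\quad c_i(y'_i-y_i)\ge0
\end{equation}
for all $i$ and all $y'\in\Pi$.

Let $y'\in\Sigma_{k-1}\cap\Pi$ with $d=y'-y\ne0$. By the mean value theorem, $g_j(y')-g_j(y)=b_j\cdot d$ with $b_j$ within $\varepsilon$ of $v_j$. This difference is zero for $j<k$. Lemma~\ref{l:cheb}(ii) gives $\sigma g_k(y')>\sigma g_k(y)>0$, so $y'$ has level $k$ and sign $\sigma$. The same lemma with $v_k$ in place of $b_k$ gives $\sigma v_k\cdot d>0$. Hence $F(y')>F(y)$. At points outside $\Sigma_{k-1}$ the first component of $F$ is larger, which finishes the proof.
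\end{proof}

We next pass to the integers. By Lemma~\ref{l:cheb}(i), $\Sigma_k$ is a smooth manifold of dimension $n-k$. For $k\ge1$ its projection onto any $n-k+1$ coordinates thus has measure zero. We can therefore fix $\theta\in\mathbb R^n$ with $0<\theta_i<1$ such that, for every outcome and every $k$,
\begin{equation}\label{e:gen}
\text{each $y\in\Sigma_k$ has at least $k$ coordinates with } y_i\notin\theta_i+\mathbb Z.
\end{equation}
The \emph{cell} of $x\in D$ is the real cube given by $x_i+\theta_i-1\le y_i\le x_i+\theta_i$. Let $\phi(x)$ be the minimum of $F$ on this cell. List in increasing order all values that $\phi$ takes for any outcome, and let $r(x)$ be the position of $\phi(x)$ in this fixed list. Our random function is $f=2^r$.

\begin{lemma}\label{l:disc}
For every outcome, $f$ is totally unimodal and $(D,f)$ is a weak Ameso(0) pair. The cell of its minimizer contains $y^*$.
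\end{lemma}
\begin{proof}
Let $x$ be a local minimum in a box $Q$, and let $y$ minimize $F$ on the cell of $x$. We claim that $y$ lies on no facet shared with the cell of a point $x'=x\pm e_i\in Q$.

For $y=y^*$ this follows from \eqref{e:gen}. Otherwise let $y$ have level $k$ and sign $\sigma$, and suppose that it lies on such a facet. Then $\phi(x')\le F(y)=\phi(x)\le\phi(x')$, so $y$ minimizes $F$ on both cells. Let $c,c'$ be the vectors \eqref{e:fj} for the two cells.

By \eqref{e:gen} there are $k-1$ coordinates, all different from $i$, in which $y$ is interior to both cells. The vectors $c$ and $c'$ vanish in these coordinates. By Lemma~\ref{l:cheb}(i), no nontrivial combination of $\nabla g_1(y),\dots,\nabla g_{k-1}(y)$ has $k-1$ zeros. So $\mu_k\ne0$ for both vectors, and we may scale both to have $\mu_k=\sigma$. The same fact, applied to $c-c'$, then gives $c=c'$. The two cells lie on opposite sides of the facet, so \eqref{e:fj} gives $c_i=0$. Thus $c$ has $k$ zeros, contrary to Lemma~\ref{l:cheb}(i). This proves the claim.

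Let $\Pi$ be the union of the cells of $Q$. By the claim, $y$ is a local minimizer of $F$ on $\Pi$ and lies in only one of these cells. Lemma~\ref{l:cont} determines $y$, and hence $x$. So $r$ and $f$ are totally unimodal, and Property~\ref{p:exp} applies. Finally, $y^*$ lies in a cell of $D$ because $\|y^*\|=o(N)$.
\end{proof}

\subsection{Counting the Probes at Every Scale}

Consider a randomized algorithm that makes at most $T$ probes. For $1\le k\le n+1$, let $X_k$ be the set of probed points $x$ with
\[
|g_j(x)|\le2\Lambda\quad\text{for all }j<k.
\]
The answer to a probe at $x$ is determined by $F$ on the ball $\|y-x\|\le2$. If $x\notin X_k$, some $g_j$ with $j<k$ has no zero on this ball, so the answer is determined by $h_1,\dots,h_{k-1}$.

For $0\le i\le M$ put $\rho_i=6Ts_i$. Let $m_k(i)$ be the largest number of points of $X_k$ with mutual distances greater than $\rho_i$. The next lemma charges almost $\log K$ separated probes for each scale at which a visit to the next valley is far from the other visits.

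\begin{lemma}\label{l:count}
Fix $1\le k\le n$ and $0\le j<M$. With probability at least $1-4/T$,
\begin{equation}\label{e:rec}
m_k(j)\ \ge\ \log(K/T^6)\sum_{i=j+1}^Mm_{k+1}(i).
\end{equation}
This holds even if the algorithm is given all $h_{k'}$ with $k'\ne k$.
\end{lemma}
\begin{proof}
Condition on the random choices of the algorithm and on all $h_{k'}$ with $k'\ne k$. We encode the run by a short word and then sum over all words.

\emph{The simulation.} Given a word $\omega$ in the letters $+,-,0$, simulate the algorithm as follows. Probes outside $X_k$ are recognized and answered without using $h_k$. A probe $x\in X_k$ is handled by the first rule that applies.
\begin{enumerate}
\item If $x$ is within $\rho_j$ of a \emph{signed} probe, answer as if $g_k$ had the sign of the earliest such probe throughout $\|y-x\|\le2$.
\item If $x$ is within $3s_{j+1}$ of an \emph{open} probe, declare $x$ open.
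\item Read the next letter of $\omega$. If it is $0$, declare $x$ open. Otherwise declare $x$ signed, with this sign, and answer as in rule 1.
\end{enumerate}
When $x$ is declared open, we look up all $\xi_{k,i,z}$ with $\|x-s_iz\|\le2s_i$. They determine $g_k$ on $\|y-x\|\le2$, and we answer correctly. The simulation has no other access to $h_k$. It stops when the algorithm stops or $T$ probes have been made, or when it cannot continue for lack of a letter or of a legitimate answer.

For an open probe $x$, let $e(x)$ be the number of $i\in[j+1,M]$ such that $x$ is farther than $3s_i$ from all earlier open probes. Then $e(x)=0$ under rule 2, and $e(x)\ge1$ under rule 3.

\emph{The true word.} Put $W=\Lambda(\rho_j+2)$. Define $\omega^*$ letter by letter: under rule 3 write $0$ if $|g_k(x)|\le W$, and the sign of $g_k(x)$ otherwise. Every point within $\rho_j$ of a signed probe then has $|g_k|>2\Lambda$, with the sign of that probe. So the simulation with $\omega^*$ reproduces the actual run, and every point of $X_{k+1}$ is open.

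The probes that read a letter have mutual distances greater than $\rho_j$, since $3s_{j+1}\ge\rho_j$. Hence
\begin{equation}\label{e:len}
|\omega^*|\le m_k(j).
\end{equation}
Fix $i>j$. From any open probe, fewer than $T$ steps of length at most $3s_i$ lead back to an open probe that is farther than $3s_i$ from all earlier ones. Two probes that lead back to the same one are within $\rho_i$ of each other. Therefore
\begin{equation}\label{e:H}
H:=\sum_{x\text{ open}}e(x)\ \ge\ S:=\sum_{i=j+1}^Mm_{k+1}(i).
\end{equation}

\emph{The cost of a zero.} Now fix any word $\omega$, and suppose that its simulation reads the letter $0$ at $x$. Put $i=j+e(x)$, and choose $z\in\mathbb Z^n$ with $\|x-s_iz\|\le s_i/2$. All earlier open probes are farther than $2s_i$ from $s_iz$, so $\xi_{k,i,z}$ has not been looked up. It enters $h_k(x)$ with weight 1. Given everything looked up so far, the probability that $|g_k(x)|\le W$ is therefore at most
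\[
\frac{2W+1}{\lfloor s_i/T\rfloor}=O\big(T^2K^{-e(x)}\big),
\]
which is at most $(T^3/K)^{e(x)}$ for large $N$. Once $x$ is open, this event is determined by the coefficients looked up. Define
\[
Z_\omega=\prod_{x\text{ reads }0}\mathbf 1\{|g_k(x)|\le W\}\,(K/T^3)^{e(x)}.
\]
Its partial products form a nonnegative supermartingale, so $\mathbb E Z_\omega\le1$. Also $Z_{\omega^*}=(K/T^3)^H$.

\emph{The sum over words.} Let $\pi(\omega)=2^{-|\omega|}T^{-\zeta(\omega)}$, where $\zeta(\omega)$ is the number of zeros. The words of length $m\le T$ have total weight $(1+\frac1{2T})^m\le2$. Since $\zeta(\omega^*)\le H$ and $K\ge T^4$, \eqref{e:len} and \eqref{e:H} give
\[
\mathbb E\big[2^{-m_k(j)}(K/T^4)^S\big]\le\mathbb E\big[\pi(\omega^*)Z_{\omega^*}\big]
\le\sum_{|\omega|\le T}\pi(\omega)\,\mathbb EZ_\omega\le2(T+1).
\]
By Markov's inequality, $2^{-m_k(j)}(K/T^4)^S\le T^2$ with probability at least $1-4/T$. This implies \eqref{e:rec} when $S\ge1$, and \eqref{e:rec} is trivial when $S=0$.
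\end{proof}

Inequality \eqref{e:rec} has the same form as the recursion in Theorem~\ref{t:upper}, and it produces the same factorial.

\begin{theorem}\label{t:lower}
For each $n$ there is a constant $c$ with the following property. Let $D$ be a box whose shortest side $N$ is sufficiently large, and put $\delta=c\log\lambda/\sqrt\lambda$. There is a distribution on integer-valued, totally unimodal, weak Ameso(0) functions on $D$ for which a randomized algorithm finds the minimizer with probability at most $4n/\sqrt\lambda$ if it uses at most
\begin{itemize}
\item[(a)] $(1-\delta)\lambda^n/n!$ probes, or
\item[(b)] $(1-\delta)\lambda^{n-1}/(n-1)!$ line searches, where $n\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the functions of Lemma~\ref{l:disc}. Put
\[
B=\log(K/T^6)=\frac\lambda M\Big(1-O\Big(\frac{\log\lambda}{\sqrt\lambda}\Big)\Big).
\]

(a) Let the algorithm make $q$ probes, and add one at its output. Then $q+1\le T$. Except with probability $4nM/T\le4n/\sqrt\lambda$, inequality \eqref{e:rec} holds for all $k$ and $j$. Suppose that it does, and that the output is correct.

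The cell of the output contains $y^*$, so the output belongs to $X_{n+1}$. Thus $m_{n+1}(i)\ge1$ for all $i$. Downward induction on $k$, using $\sum_{i=j+1}^M\binom{M-i}{t}=\binom{M-j}{t+1}$, gives
\begin{equation}\label{e:binom}
m_k(j)\ge\binom{M-j}{n+1-k}B^{n+1-k}\qquad(0\le j\le M).
\end{equation}
In particular,
\[
q+1\ge m_1(0)\ge\binom MnB^n=\frac{\lambda^n}{n!}\Big(1-O\Big(\frac{\log\lambda}{\sqrt\lambda}\Big)\Big).
\]
For large $c$ this contradicts the bound on $q$.

(b) Give $h_1$ to the algorithm. It then knows $f$ on $U(x)$ whenever $|g_1(x)|>2\Lambda$. All partial derivatives of $g_1$ are at least $1/2$. So on an axis-parallel segment the remaining points lie within $8\Lambda$ of each other, and probing them answers the line search.

Thus $q$ line searches and a probe at the output become at most $(8\Lambda+1)q+1\le T$ probes. Since $\rho_0>8\Lambda$, they satisfy $m_2(0)\le q+1$. Lemma~\ref{l:count} still applies for $k\ge2$. As in (a), outside the exceptional event a correct output implies $q+1\ge\binom M{n-1}B^{n-1}$, which is again a contradiction.
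\end{proof}

Combining Theorems~\ref{t:upper} and~\ref{t:lower}, we obtain our main result. An evaluation gives no more information than a probe, so Theorem~\ref{t:lower}(a) covers evaluations as well.

\begin{corollary}\label{c:main}
Fix $n$, and let $N\to\infty$ with $N'\le N^{O(1)}$. The worst-case cost of minimizing a weak Ameso(0) pair is
\begin{itemize}
\item[-] $(1+o(1))(\log N)^n/n!$ probes;
\item[-] $(1+o(1))(\log N)^{n-1}/(n-1)!$ line searches, if $n\ge2$;
\item[-] between $(1-o(1))(\log N)^n/n!$ and $(\kappa+o(1))(\log N)^n/n!$ evaluations.
\end{itemize}
This holds for deterministic algorithms, and for randomized algorithms with any fixed positive probability of success. It also holds for totally unimodal functions.
\end{corollary}

\section{The Case of a Positive Constant $C$}

For $C>0$, every function with sufficiently small range is Ameso($C$), so exact minimization may require complete enumeration. We therefore ask for a point whose value is within $E$ of the minimum. We show that the recursion loses $C$ for each variable that it does not enumerate, and that on weak pairs this loss cannot be avoided.

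We need a discrete form of a bound of Ng and Nikodem \cite{NN}. Its proof is the reflection argument also used in \cite[Lemma 2]{CKK}.

\begin{lemma}\label{l:chord}
Let $g$ be a one-dimensional Ameso($C$) function. If $p<q<t$ lie in its domain and $q=\tau p+(1-\tau)t$, then $g(q)\le\tau g(p)+(1-\tau)g(t)+C$.
\end{lemma}
\begin{proof}
Let $h$ be $g$ minus its chord over $[p,t]$. Let $z$ maximize $h$ on $[p,t]$, and let $d$ be its distance from the nearer endpoint. One of $h(z\pm d)$ is zero and the other is at most $h(z)$. Hence $2h(z)\le h(z-d)+h(z+d)+C\le h(z)+C$.
\end{proof}

\begin{theorem}\label{t:C}
Fix $n$, $C>0$, $E>0$ and $j\in[0,n]$. Consider weak Ameso($C$) pairs on $[0,N]^n$, with $N\to\infty$.
\begin{itemize}
\item[(a)] If $E>jC$, error at most $E$ is attained deterministically with $O(N^{n-j}\log^jN)$ evaluations. The constant depends on $n$ and $E/C$.
\item[(b)] If $j<n$ and $E<(j+1)C$, attaining error at most $E$ with probability $1/2$ requires $\Omega(N^{n-j})$ evaluations.
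\end{itemize}
\end{theorem}
\begin{proof}
(a) Choose an integer $m\ge3$ such that $\gamma=(m-1)/(m-2)$ satisfies $j\gamma^jC\le E$. Put $E_0=0$ and $E_k=\gamma(E_{k-1}+C)$. We show by induction that a $k$-dimensional problem can be solved with error $E_k$ using $O(\log^kN)$ evaluations.

Let $g$ be the conditional function of the last variable. A recursive call on the layer $t$ returns a point of value $\tilde g(t)$, with $g(t)\le\tilde g(t)\le g(t)+E_{k-1}$. We keep an interval $[a,b]$, initially $[0,N]$. While $b-a\ge m$, put $w=\lfloor(b-a)/m\rfloor$ and call the layers $p=a+w$ and $q=b-w$. If $\tilde g(p)\le\tilde g(q)$, discard all $t>q$; otherwise discard all $t<p$. After $O(m\log N)$ steps, call all remaining layers and output the best point seen.

Suppose that $t>q$ is discarded, and write $q=\tau p+(1-\tau)t$. Then $1/(1-\tau)=(t-p)/(q-p)\le\gamma$. By Lemma~\ref{l:chord},
\[
(1-\tau)g(t)\ge g(q)-\tau g(p)-C\ge(1-\tau)\tilde g(q)-E_{k-1}-C.
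\]
So $g(t)\ge\tilde g(q)-E_k$. The other case is symmetric, and the output has error at most $E_k$. To finish, enumerate $n-j$ variables and apply this procedure to the other $j$. The error is at most $E_j\le j\gamma^jC\le E$.

(b) Choose $z\in[0,N]^n$ uniformly. Let $A(x)$ be the number of $i$ with $x_i=z_i$, and put
\[
f(x)=-C\max\{0,\ A(x)-(n-j-1)\}.
\]
Every conditional function is constant except for a dip of depth at most $C$ at one point, and is therefore Ameso($C$). The minimum of $f$ is $-(j+1)C$, so a successful output has $f(x)<0$.

A fixed point has a negative value with probability at most $\binom nj(N+1)^{j-n}$. Fix the random choices of the algorithm, and follow its run when all answers are zero. For success, one of the $q$ queries of this run, or its output, must have a negative value. Hence the probability of success is at most $(q+1)\binom nj(N+1)^{j-n}$.
\end{proof}

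\begin{remark}
The functions of Theorem~\ref{t:lower} are integer-valued. After multiplication by $E+1$ they are still weak Ameso($C$) for every $C\ge0$, and only the minimizer has error at most $E$. So that lower bound holds for every $C$ and $E$, and the order in Theorem~\ref{t:C}(a) is optimal when $j=n$.
\end{remark}

\section{Conclusions}

For weak Ameso pairs in fixed dimension $n$, on a cube of side $N\to\infty$, we have obtained three results.
\begin{enumerate}
\item For $C=0$, deferred checking improves nested bisection by the factor $n!$ in probes, and by $(n-1)!$ in line searches when $n\ge2$, cf.\ {\bf Theorem~\ref{t:upper}}.
\item No algorithm improves these two factors further, even with randomization, cf.\ {\bf Theorem~\ref{t:lower}} and {\bf Corollary~\ref{c:main}}.
\item For $C>0$, polylogarithmically many evaluations give any fixed error above $nC$, while any fixed error below $nC$ needs $\Omega(N)$ evaluations, cf.\ {\bf Theorem~\ref{t:C}}.
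\end{enumerate}

A method that does better on Ameso($C$) pairs must therefore use more than the Ameso property of their one-dimensional conditional functions on boxes.

We have not determined the leading constant for single evaluations, which lies between $1/n!$ and $\kappa/n!$. The logarithmic factors in Theorem~\ref{t:C} for $0<j<n$, the boundary errors $E=jC$, and the case where $n$ grows with $N$ are also left open.

\begin{thebibliography}{99}
\bibitem{CKK} Chen, W., Kanavetas, O., Katehakis, M.N. (2018). ``Ameso optimization: a relaxation of discrete midpoint convexity'', arXiv:1811.12429.

\bibitem{CGLRY} Chen, X., Gao, R., Li, Y., Rubinstein, A., Yannakakis, M. (2026). ``Tarski fixed points in quasi-FPT queries'', arXiv:2610.07055.

\bibitem{DL} Demaine, E.D., Langerman, S. (2005). ``Optimizing a 2D function satisfying unimodality properties'', \emph{Proceedings of ESA 2005}, LNCS 3669, pp.\ 887--898.

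\bibitem{EPRY} Etessami, K., Papadimitriou, C.H., Rubinstein, A., Yannakakis, M. (2020). ``Tarski's theorem, supermodular games, and the complexity of equilibria'', \emph{Proceedings of ITCS 2020}, arXiv:1909.03210.

\bibitem{FPS} Fearnley, J., P\'alv\"olgyi, D., Savani, R. (2020). ``A faster algorithm for finding Tarski fixed points'', arXiv:2010.02618.

\bibitem{KS} Karlin, S., Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York.

\bibitem{K} Kiefer, J. (1953). ``Sequential minimax search for a maximum'', \emph{Proceedings of the American Mathematical Society}, 4, pp.\ 502--506.

\bibitem{KC} Krolak, P., Cooper, L. (1963). ``An extension of Fibonaccian search to several variables'', \emph{Communications of the ACM}, 6, pp.\ 639--641.

\bibitem{LW} Liu, B., Wang, Z. (2026). ``Dimension amplification for Tarski fixed-point query lower bounds'', arXiv:2610.05644.

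\bibitem{MF} Mangasarian, O.L., Fromovitz, S. (1967). ``The Fritz John necessary optimality conditions in the presence of equality and inequality constraints'', \emph{Journal of Mathematical Analysis and Applications}, 17, pp.\ 37--47.

\bibitem{MMTT} Moriguchi, S., Murota, K., Tamura, A., Tardella, F. (2017). ``Discrete midpoint convexity'', arXiv:1708.04579.

\bibitem{NN} Ng, C.T., Nikodem, K. (1993). ``On approximately convex functions'', \emph{Proceedings of the American Mathematical Society}, 118, pp.\ 103--108.

\bibitem{P} Phillips, R. (2026). ``The quantum query complexity of finding a Tarski fixed point on the 2D grid'', arXiv:2604.08223.
\end{thebibliography}

\end{document}
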